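# Clustering with Steiner Points: The Threshold for Voronoi Stability Is 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-median instance is $\beta$-stable to Voronoi-based approximations if all lists of centers within a factor $\beta$ of the optimal cost induce the same partition. Awasthi, Blum and Sheffet [ABS10a] showed that in finite metrics every fixed $\beta>1$ makes this partition easy to find. With Steiner points they needed $\beta=2$, the factor lost by moving centers to data points. Approximating the objective to a factor below 2 was later shown to be NP-hard.

We ask how much stability makes $k$ centers as easy to place as one, and show that the threshold is $3/2$. In any metric space, a $(3/2+\epsilon)$-stable instance can be clustered exactly by solving polynomially many single-center problems. This gives a polynomial time algorithm for every normed space, with $k$ and the dimension part of the input. At $3/2-\epsilon$, exponentially many single-center problems are needed, even for $k=2$. A matching computational lower bound holds when the centers lie in a given polytope in $\ell_\infty$. In contrast, with unrestricted centers in $\ell_\infty$, where approximation below 2 is NP-hard, every fixed $\beta>1$ suffices.

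## 1 Introduction

In many clustering tasks, the best representative of a group is not one of its members. The $k$-median objective then lets a center be any point of the ambient space, a *Steiner point*. Placing one such center is usually easy: in a normed space it is a convex program. The difficulty is in deciding which data points should share a center.

Balcan, Blum and Gupta [BBG09] showed that clustering becomes easier if all near-optimal partitions are close to the desired one. Awasthi, Blum and Sheffet [ABS10a] constrained only *Voronoi-based* solutions, in which each point goes to its nearest center. They assumed that all such $\beta$-approximations give the same partition. In finite metrics they recovered it for every fixed $\beta>1$. With Steiner points they recovered it for $\beta=2$, and they suggested that any smaller value is inherently difficult.

Later work gave approximation schemes for stable instances with an explicit list of candidate centers [ABS10b, CS17]. These handle every $\beta>1$ in spaces that have small sets of good candidates, such as Euclidean space [BHI02]. General spaces behave differently. Cohen-Addad, Karthik and Lee [CKL21] proved that in $\ell_\infty$ it is NP-hard to approximate $k$-median within $2-\epsilon$, even for $k=4$. The algorithms of Chakrabarty, Negahbani and Sarkar [CNS22] for infinite metrics open centers only at data points, and the recent $(1+2/e+\epsilon)$-approximation [Ope26] needs an explicit list of candidates. To our knowledge, $\beta=2$ has remained the best bound for general spaces, for general norms, and for $\ell_\infty$.

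The algorithm of [ABS10a] reads only the distances between data points. It never uses the fact that one center is easy to place. If we are able to place one center, how much stability do we need in order to place $k$?

### 1.1 Our Results

We model the ability to place one center by an oracle for constrained, weighted 1-median problems. The table lists our results for fixed $\beta$. Entries marked † assume $\mathsf{NP}\not\subseteq\mathsf{RTIME}(2^{\mathrm{polylog}\,n})$. The others are unconditional.

| Setting | Polynomial time | No polynomial time algorithm |
|---|---|---|
| Steiner points, pairwise distances only | $\beta\ge2$ [ABS10a] | $\beta<2$ (Proposition 7) |
| Any metric, single-center oracle | $\beta>3/2$ (Theorem 10) | $\beta<3/2$ (Theorem 14) |
| $\ell_\infty$, centers in a given polytope | $\beta>3/2$ (Corollary 11) | $\beta<3/2$ (Theorem 16)† |
| Any norm, unrestricted centers | $\beta>3/2$ (Corollary 11) | $\beta\le1.02$ (Theorem 20)† |
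| $\ell_\infty$, unrestricted centers | $\beta>1$ (Theorem 19) | |

Our algorithms are deterministic and recover the optimal partition exactly. They classify the points before finding a good list of centers. To decide whether a point $y$ lies in cluster $i$, we build a trial center for that cluster which depends on $y$. Stability is applied to one trial center at a time, so the errors of different clusters do not add up.

The constant arises as follows. We enclose a cluster in a set $U$ whose points all pay at least about $\rho$, where $\rho$ bounds our uncertainty about the center. Giving every point of $U$ weight $1/2$ misstates its membership by exactly $1/2$. This costs at most $\rho|U|/2$, which is at most about $\mathsf{OPT}/2$.

## 2 Notation and Preliminaries

The input is a set $S$ of $n$ points in a metric space $(X,d)$, and a set $F\subseteq X$ of allowed centers. The usual Steiner setting is $F=X$. A list $z_1,\dots,z_k\in F$ has cost $\sum_{x\in S}\min_i d(x,z_i)$. We assume that the minimum cost $\mathsf{OPT}$ is attained and positive. (If it is zero, the clusters are the groups of coincident points.)

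**Definition 1** ([ABS10a]) *An instance is $(1+\alpha)$-stable to Voronoi-based approximations, or simply $(1+\alpha)$-stable, if there is a partition $\mathcal C^*=\{C_1,\dots,C_k\}$ of $S$ into nonempty clusters with the following property. For every list of cost at most $(1+\alpha)\mathsf{OPT}$, every assignment of points to nearest centers produces $\mathcal C^*$, up to renaming.*

Such a list has no ties, since reassigning a tied point would give a cell that strictly contains a cluster.

Fix optimal centers $c_1,\dots,c_k$, with $c_i$ serving $C_i$. Write $n_i=|C_i|$, $\mathrm{cost}(x)=\min_i d(x,c_i)$ and $\mathsf{OPT}_i=\sum_{x\in C_i}\mathrm{cost}(x)$. We take $0<\alpha\le1$ and put $\Delta=\alpha\,\mathsf{OPT}$. Balls $B(p,r)$ are closed.

A *single-center oracle* receives weight vectors $w^0,\dots,w^r\in\mathbb R^S_{\ge0}$ and numbers $b_1,\dots,b_r$. It returns a point $z\in F$ minimizing $\sum_x w^0_xd(x,z)$ subject to $\sum_x w^j_xd(x,z)\le b_j$ for $1\le j\le r$, or reports infeasibility. Our algorithm uses $r\le2$, and our lower bound allows any $r$.

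The algorithms need a number $\tau\in[\Delta/200,\Delta/100]$. Let $\Lambda$ be the largest of the cluster diameters and the distances $d(x,F)$ for $x\in S$. Then $\Lambda\le\mathsf{OPT}\le2n\Lambda$, and $\Lambda$ is one of $O(n^2)$ computable values. So it suffices to try $O(n^2\log n)$ values of $\tau$.

To *guess* means to try all possibilities. Each sequence of guesses either fails or proposes a partition into $k$ parts. We compute a best center for each part, keep the cheapest list over all guesses, and output its Voronoi partition. By stability, it is enough that one sequence of guesses proposes $\mathcal C^*$.

## 3 Safe Centers

Throughout this section the instance is $(1+\alpha)$-stable. Call $z\in F$ *safe for $i$* if $\sum_{x\in C_i}d(x,z)\le\mathsf{OPT}_i+\Delta$. In particular, every $z\in F$ within distance $\Delta/n_i$ of $c_i$ is safe for $i$. The next two statements adapt the exchange arguments of [ABS10a].

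**Fact 2** *Let $z$ be safe for $i$, and let $j\ne i$. Then $d(y,z)<d(y,c_j)$ for $y\in C_i$, and $d(y,z)>d(y,c_j)$ for $y\in C_j$.*

**Proof:** Replace $c_i$ by $z$. The new list costs at most $\mathsf{OPT}+\Delta$, so its cells are the clusters and it has no ties. For $j\ne i$, the cluster $C_j$ cannot be the cell of an optimal center other than $c_j$. Nor can it be the cell of $z$, since $z$ would then serve $C_j$ strictly more cheaply than $c_j$ does. Hence $C_j$ is the cell of $c_j$ for every $j\ne i$, and $C_i$ is the cell of $z$. ■

**Corollary 3** *If $y\in S\setminus C_i$, then $d(y,c_i)>\Delta/(2n_i)$.*

**Proof:** Let $y\in C_j$. By Fact 2, $c_j$ is not safe for $i$. So $\Delta/n_i<d(c_i,c_j)\le2d(y,c_i)$. ■

We next reduce the problem to a bounded number of hard clusters.

**Definition 4** *Let $0<\gamma\le1$. An* outline *is a list of $k$ pairs $(p_i,\rho_i)\in S\times\mathbb R_{>0}$, each marked* easy *or* hard*, with at most $200/\alpha$ marked hard. It is $\gamma$-correct if, after renaming:*

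1. *$d(p_i,c_i)\le\rho_i$ for every $i$.*
2. *If $i$ is easy, every point of $F\cap B(p_i,\rho_i+\tau/n)$ is safe for $i$.*
3. *If $i$ is hard, then $\rho_i\ge\tau/n$, and $\mathrm{cost}(x)>\rho_i/(1+\gamma)$ for every $x\in C_i$.*

**Lemma 5** *In time $(n/(\alpha\gamma))^{O(1/\alpha)}$ one can list outlines, one of which is $\gamma$-correct.*

**Proof:** As in [ABS10a], we separate the clusters by cost. Call $C_i$ *small* if $\mathsf{OPT}_i\le\tau$, and *large* otherwise. At most $200/\alpha$ clusters are large.

For the small clusters we use a greedy rule in the style of Mettu and Plaxton [MP03]. For $q\in S$, let $r(q)$ be the least $r$ with $r\,|B(q,r)\cap S|\ge\tau$. Scan $S$ in nondecreasing order of $r(q)$, and keep $q$ unless a previously kept point lies within $4r(q)$ of it.

The balls $B(p,2r(p))$ around kept points are disjoint, so at most $k$ of them contain an optimal center. If one contains none, the data points in $B(p,r(p))$ pay at least $\tau$ in total. So at most $k+200/\alpha$ points are kept.

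Let $C_i$ be small. By Markov's inequality, at least half of its points lie within $2\tau/n_i$ of $c_i$. Any such point $q$ has $r(q)\le4\tau/n_i$. Hence some kept $p$ has $r(p)\le4\tau/n_i$ and $d(p,c_i)\le18\tau/n_i$. The data points in $B(p,r(p))$ lie within $22\tau/n_i$ of $c_i$, so by Corollary 3 they belong to $C_i$. It follows that $p\in C_i$ and $r(p)\ge\tau/n_i$.

Take $(p_i,\rho_i)=(p,18r(p))$, marked easy. Condition 1 holds. Condition 2 holds because $B(p_i,\rho_i+\tau/n)\subseteq B(c_i,91\tau/n_i)$. Distinct small clusters use distinct kept points, so we obtain all these pairs by guessing at most $400/\alpha$ kept points to discard.

For each large cluster, guess its point $p_i$ nearest to $c_i$, and let $r=d(p_i,c_i)\le200\tau/\alpha$. If $r\le\tau/n$, take $\rho_i=\tau/n$ and mark the pair easy. Otherwise mark it hard, and guess $\rho_i$ of the form $(1+\gamma)^j\tau/n$ with $\rho_i/(1+\gamma)<r\le\rho_i$. ■

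The last tool supplies a fractional substitute for an unknown set. It is the standard potential argument behind weak regularity and boosting [FK99, TTV09].

**Lemma 6** *Let $|\Omega|=N$ and $\gamma>0$. Suppose a rule assigns to each $w\in[0,1]^\Omega$ at most $K$ vectors in $[-1,1]^\Omega$, called its* tests*. Using the rule, one can generate a list of at most $(K+1)^{1/(4\gamma^2)}$ vectors in $[0,1]^\Omega$ such that, for every $A\subseteq\Omega$, some listed $w$ satisfies*
$$\|w-\mathbf 1_A\|_1\le N/2,\qquad \langle\mathbf 1_A-w,g\rangle\le\gamma N\quad\text{for every test } g\text{ of }w.$$

**Proof:** A step replaces $w$ by $w+\gamma g$ for one of its tests $g$, and clips the entries to $[0,1]$. List all vectors reachable from the constant vector $1/2$ in at most $1/(4\gamma^2)$ steps.

Given $A$, follow a violated test for as long as one exists. Initially $\|w-\mathbf 1_A\|_2^2=N/4$. Each step lowers this quantity by more than $2\gamma^2N-\gamma^2N$, since clipping cannot increase it. So the walk stops at a listed vector with $\|w-\mathbf 1_A\|_2^2\le N/4$. Cauchy–Schwarz gives the $\ell_1$ bound. ■

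## 4 $(3/2+\epsilon)$-Stability to Voronoi-Based Approximations

### 4.1 Comparison with Algorithms That Use Only Pairwise Distances

Some access to the ambient space is necessary. For the information it uses, the algorithm of [ABS10a] is optimal.

**Proposition 7** *For every $\epsilon\in(0,1)$ there are two $(2-\epsilon)$-stable 2-median instances in geodesic spaces that have the same distances between data points and the same $\mathsf{OPT}$, but different optimal partitions.*

**Proof:** Let $S=A\cup B\cup\{y\}$, with $|A|=|B|=m$ large. Join $A$ to a hub $a$, and $B$ to a hub $b$, by unit segments. Join $y$ to every point of $A\cup B$ by a segment of length 3, and to $a$ by a segment of length 2. Every point on a segment is an allowed center. The second instance joins $y$ to $b$ instead of $a$. In both, distances are 2 within $A$ and within $B$, 6 between $A$ and $B$, and 3 from $y$. By symmetry it suffices to analyze the first instance. Its hubs give $\mathsf{OPT}\le2m+2$.

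Given two centers, let $h$ and $h'$ be the distances from $a$ and $b$ to the nearest center. All but two points of $A\cup B$ reach their center through their hub or through $y$. So the cost is at least $(m-2)(2+\min(h,2)+\min(h',2))$. For large $m$, a $(2-\epsilon)$-approximation therefore has $h+h'<2$. The distances from any data point to the two hubs differ by at least 2. Hence the centers induce the same partition as the hubs, namely $\{A\cup\{y\},B\}$. ■

### 4.2 An Algorithm for $(3/2+\epsilon)$-Stability

Let $0<\epsilon\le1/2$, and put $\alpha=1/2+\epsilon$, $\gamma=\epsilon/5$ and $\xi=\gamma\tau/n$.

We work with regions $R\subseteq F$ defined by a constraint $d(p,z)\le\rho$ and at most one constraint on a sum of distances with weights in $[0,1]$. A *projection* of $y$ onto $R$ is a point $z\in F$ with $d(y,z)\le d(y,R)$ that violates these constraints by at most $\xi$ and $n\xi$, respectively. One oracle call gives a projection with no violation. The tolerance is needed only in Section 4.4.

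For each cluster $i$ and each $y\in S$, the algorithm builds a trial center $z_{i,y}$ and sets $L_i(y)=d(y,z_{i,y})$.

1. Guess $\tau$ and a $\gamma$-correct outline.
2. For each easy $i$ and each $y$, let $z_{i,y}$ be a projection of $y$ onto $F\cap B(p_i,\rho_i)$.
3. For each hard $i$, in nondecreasing order of $\rho_i$, write $(p,\rho)=(p_i,\rho_i)$ and do the following.
   - (a) Let $U$ consist of all $x\in S$ with $L_j(x)\ge\rho/(1+\gamma)$ for every $j$ already processed. For $z\in F$, define $g_z\in\mathbb R^U$ by $g_z(x)=d(x,z)-d(x,p)$.
   - (b) Guess a multiple $b$ of $\gamma\rho|U|$ in $[-\rho|U|,\,2\rho|U|]$.
   - (c) For $w\in[0,1]^U$, let $z_y(w)$ be a projection of $y$ onto
   $$R(w)=\{z\in F:\ d(p,z)\le\rho,\ \langle w,g_z\rangle\le b\}.$$
   The tests of $w$ are the $n$ vectors $g_{z_y(w)}/(2\rho)$. If some projection is not found, $w$ has no tests.
   - (d) Guess $w$ from the list of Lemma 6, and set $z_{i,y}=z_y(w)$ for all $y$.
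4. Propose the partition that assigns each $y$ to the index $i$ minimizing $L_i(y)$.

The tests have entries in $[-1,1]$, since $\|g_z\|_\infty\le d(p,z)\le\rho+\xi\le2\rho$.

#### 4.2.1 Proof of Correctness

Assume that step 1 guesses correctly. Call cluster $i$ *resolved* if, for every $y\in S$, the center $z_{i,y}$ is safe for $i$ and $L_i(y)\le d(y,c_i)$. By Fact 2, a resolved cluster satisfies
$$L_i(y)\le\mathrm{cost}(y)\ \text{ for } y\in C_i,\qquad L_i(y)>\mathrm{cost}(y)\ \text{ for } y\notin C_i.\tag{1}$$
Step 2 resolves every easy cluster, by conditions 1 and 2 of Definition 4. Now let $i$ be hard, and suppose that all clusters processed before it are resolved.

**Claim 8** *$C_i\subseteq U$, and $\rho|U|\le(1+\gamma)\mathsf{OPT}$.*

**Proof:** If $x\in C_i$ and $j$ has been processed, then (1) gives $L_j(x)>\mathrm{cost}(x)>\rho/(1+\gamma)$. So $x\in U$.

Now take any $x\in U$, say $x\in C_j$. If $j$ has been processed, then $\mathrm{cost}(x)\ge L_j(x)\ge\rho/(1+\gamma)$. Otherwise $j$ is hard with $\rho_j\ge\rho$, and condition 3 gives the same bound. Summing over $U$ proves the claim. ■

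**Lemma 9** *Some choice of $b$ and $w$ resolves cluster $i$.*

**Proof:** Write $C=C_i$ and $c=c_i$. Since $\|g_c\|_\infty\le\rho$, we may choose $b$ so that
$$\tfrac12\rho|U|\ \le\ b-\langle\mathbf 1_C,g_c\rangle\ \le\ (\tfrac12+\gamma)\rho|U|.$$
Choose the vector $w$ that Lemma 6 provides for $A=C$. Then
$$\langle w,g_c\rangle\le\langle\mathbf 1_C,g_c\rangle+\rho\|w-\mathbf 1_C\|_1\le b.$$
So $c\in R(w)$, and therefore $L_i(y)\le d(y,c)$ for every $y$.

It remains to show that each $z=z_y(w)$ is safe. Its test gives $\langle\mathbf 1_C-w,g_z\rangle\le2\gamma\rho|U|$. As a projection, it satisfies $\langle w,g_z\rangle\le b+n\xi$. Hence, by Claim 8,
$$\begin{aligned}\sum_{x\in C}d(x,z)-\mathsf{OPT}_i&=\langle\mathbf 1_C,g_z\rangle-\langle\mathbf 1_C,g_c\rangle\\&\le(\tfrac12+3\gamma)\rho|U|+n\xi\\&\le\big((\tfrac12+3\gamma)(1+\gamma)+\gamma\big)\mathsf{OPT}.\end{aligned}$$
Since $\gamma\le1/10$, this is at most $(\frac12+5\gamma)\mathsf{OPT}=\Delta$. ■

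**Theorem 10** *In any metric space with a single-center oracle, the optimal partition of a $(3/2+\epsilon)$-stable $k$-median instance can be found with $n^{O(1/\epsilon^2)}$ operations and oracle calls.*

**Proof:** By Lemma 9 and induction, some sequence of guesses resolves every cluster. For $y\in C_i$ and $j\ne i$, (1) then gives $L_i(y)\le\mathrm{cost}(y)<L_j(y)$. So step 4 proposes $\mathcal C^*$. The running time is bounded next. ■

### 4.3 Runtime Analysis

Since $\alpha\ge1/2$, step 1 has $(n/\epsilon)^{O(1)}$ outcomes, and at most 400 clusters are hard. Each hard cluster has $O(1/\epsilon)$ choices of $b$ and $n^{O(1/\epsilon^2)}$ choices of $w$. Each $w$ needs $n$ oracle calls. The total is $n^{O(1/\epsilon^2)}$, whatever the value of $k$.

### 4.4 Extension to Normed Spaces

We assume that a norm on $\mathbb R^D$ comes with an evaluation procedure and a number $L$ such that $2^{-L}\|v\|_2\le\|v\|\le2^L\|v\|_2$. The ellipsoid method minimizes a Lipschitz convex function over a ball, to a given additive error, using evaluations alone. Its running time is polynomial in $D$ and in the logarithms of the radius, the Lipschitz constant and the inverse error [GLS88].

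**Corollary 11** *For fixed $\epsilon>0$, the optimal partition of a $(3/2+\epsilon)$-stable instance in any normed space can be found in time polynomial in $n$, $D$, $L$ and the input length. The same holds in $\ell_\infty^D$ when $F$ is a polytope given by linear inequalities.*

**Proof:** For a polytope in $\ell_\infty^D$, each oracle call is a linear program. Chains of dependent calls have bounded length, so bit lengths stay polynomial.

For a normed space with $F=X$, let
$$v(z)=\max\{0,\ d(p,z)-\rho,\ (\langle w,g_z\rangle-b)/n\},$$
omitting the last term in step 2. This function is convex and 1-Lipschitz. Minimize $d(y,z)+\lambda v(z)$ to additive error $\xi/2$, where $\lambda=2(d(y,p)+\rho+\xi)/\xi$. If $R\ne\emptyset$, the result has $d(y,z)\le d(y,R)+\xi/2$ and $v(z)\le\xi/2$. Moving it toward $y$ by $\min(\xi/2,d(y,z))$ gives a projection.

Finally, it suffices to compute the center of each proposed part to additive error $\tau/k$. The list computed for $\mathcal C^*$ then still costs at most $\mathsf{OPT}+\Delta$. ■

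## 5 Lower Bounds for $(3/2-\epsilon)$-Stability

In this section $k=2$ and $0<\epsilon<1/2$.

### 5.1 An Unconditional Bound for Geodesic Spaces

Let $S=[n]$ with $n$ large. Put $\ell=\lceil\epsilon n/4\rceil$ and $J=\{v\in[0,1]^n:\sum_uv_u\le\ell\}$. The *profile* of a point is its vector of distances to $S$. Let $\pi(t,s,v)$ be the vector with entry $s$ at $t$, and entry $2-sv_u$ at each $u\ne t$.

We first build a space $X_0$ of decoys. Join every two data points by a segment of length 2. For each $t\in S$, $s\in(0,1]$ and $v\in J$, add a vertex, and join it to each $u\in S$ by a segment of length $\pi(t,s,v)_u$. Any two entries of this vector sum to at least 2 and differ by at most 2. So in the shortest-path metric the data points are at distance 2, and the vertex has profile $\pi(t,s,v)$.

For $\sigma\in\{\pm1\}^n$, obtain $X_\sigma$ by adding two stars. Each star joins a new hub, by unit segments, to the data points of one sign. Distances within $X_0$ do not change. The point at distance $s$ from $t$ on its star segment has profile $\pi(t,s,\sigma_t\sigma)$. We take $F=X_\sigma$. This space is geodesic and its set of profiles is compact, so all optima are attained.

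**Claim 12** *If each sign class has at most $(1/2+\epsilon/4)n$ points, the instance is $(3/2-\epsilon)$-stable, and its clusters are the sign classes.*

**Proof:** The hubs give $\mathsf{OPT}\le n$. Say that a set of centers $Z$ *saves* $\sum_u(2-d(u,Z))^+$. A $(3/2-\epsilon)$-approximation must save at least $(1/2+\epsilon)n$.

A decoy vertex saves at most $\ell+2$. Moving from it along a segment increases the saving of only that segment's endpoint, and a point on a segment between two data points saves 2. So every point of $X_0$ saves at most $\ell+4$. One or two points of a single star save at most $(1/2+\epsilon/4)n+2$.

For large $n$, the two centers must therefore lie outside $X_0$ and on different stars. Each data point is then at distance less than 2 from the center on its own star, and more than 2 from the other. ■

Say that a query *exposes* $\sigma$ if its optimal value in $X_\sigma$ is strictly smaller than in $X_0$. Here infeasibility has value $\infty$.

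**Claim 13** *A fixed query exposes a uniformly random $\sigma$ with probability at most $ne^{-\epsilon^2n/32}$.*

**Proof:** For a vector $f$ of distances, let $\Phi(f)$ be the query's objective if its constraints hold, and $\infty$ otherwise. The function $\Phi$ is convex and monotone. Let $\Phi_0$ be the optimal value in $X_0$.

Fix $t$. Let $E$ be the set of $\sigma$ for which $\Phi(\pi(t,s,\sigma_t\sigma))<\Phi_0$ for some $s\in(0,1]$. Choose one such profile for each $\sigma\in E$, and let $H$ be their convex hull. Then $H$ is compact and $\Phi<\Phi_0$ on $H$. On the other hand, $\Phi\ge\Phi_0$ on the closed convex set
$$\{\pi(t,s,v):s\in[0,1],\ v\in J\}+\mathbb R^n_{\ge0}.$$
So some $w\ge0$ strictly separates the two sets. Comparing profiles with the same $s$ gives
$$\sum_{u\ne t}w_u\sigma_t\sigma_u>\sum_{u\ne t}w_uv_u\qquad\text{for all }\sigma\in E,\ v\in J.$$

We split the weights into large and small parts, as in [Mon90]. Let $v$ indicate the $\ell$ largest weights $w_u$ with $u\ne t$, and let $\theta$ be the smallest of these. The right side equals $\sum_{u\ne t}(w_u-\theta)^++\theta\ell$. Hence every $\sigma\in E$ satisfies
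$$\sum_{u\ne t}\min(w_u,\theta)\,\sigma_t\sigma_u>\theta\ell.$$
This is impossible if $\theta=0$. Otherwise, by Hoeffding's inequality, it has probability at most $e^{-\ell^2/(2n)}$. A union bound over $t$ completes the proof. ■

**Theorem 14** *Any randomized algorithm that finds, with probability at least $2/3$, the optimal partition of every $(3/2-\epsilon)$-stable 2-median instance in a geodesic space needs $2^{\Omega(\epsilon^2n)}$ calls to a single-center oracle.*

**Proof:** Let the oracle for $X_\sigma$ give the same answer as the oracle for $X_0$ whenever the query does not expose $\sigma$. Suppose the algorithm makes at most $Q$ queries, and fix its coins. Unless a query from its run on $X_0$ exposes $\sigma$, it runs identically on $X_\sigma$. So it outputs the sign classes of a random $\sigma$ with probability at most $Qne^{-\epsilon^2n/32}+2^{1-n}$. Claim 12 applies with probability $1-o(1)$, and the bound on $Q$ follows. ■

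### 5.2 Hardness for Centers in a Polytope

The same threshold appears without an oracle. The next lemma, proved in Appendix A, hides a satisfying assignment in an explicit polytope. We write $\mathbb E$ for the average over coordinates.

**Lemma 15** *Fix $\delta\in(0,1)$. From a 3-CNF formula $\varphi$ one can construct, in quasi-polynomial time, linear inequalities defining a polytope $\hat P\subseteq[-1,1]^D$. Its projection $P$ to the first $n$ coordinates satisfies $P=-P$, and $n$ grows with $|\varphi|$. If $\varphi$ has exactly one satisfying assignment, there is $z^*\in P\cap\{\pm1\}^n$ with $\mathbb E z^*_t=0$ such that:*

*(a) The assignment can be read from either of $\pm z^*$.*

*(b) Every $z\in P$ can be written as $az^*+\eta$, with $\|\eta\|_\infty\le1-|a|$ and $\mathbb E|\eta_t|\le\delta$.*

**Theorem 16** *Unless $\mathsf{NP}\subseteq\mathsf{RTIME}(2^{\mathrm{polylog}\,n})$, no polynomial time algorithm finds the optimal partition of $(3/2-\epsilon)$-stable 2-median instances in $\ell_\infty$ with centers in a given polytope.*

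**Proof:** Valiant and Vazirani [VV86] give a randomized polynomial time reduction from SAT to finding the assignment of a uniquely satisfiable 3-CNF formula. Apply Lemma 15 to such a formula, with $\delta=\epsilon/4$. Take $F=\hat P$ and the data points $2e_1,\dots,2e_n$. A center with projection $z$ is at distance $2-z_t$ from $2e_t$. The centers above $\pm z^*$ give $\mathsf{OPT}\le n$.

Consider centers with projections $z=az^*+\eta$ and $z'=a'z^*+\eta'$, where $a\ge a'$. Their average cost is
$$2-\mathbb E\max(z_t,z'_t)\ \ge\ 2-\frac{a-a'}2-2\delta.$$
If this is at most $3/2-\epsilon$, then $a-a'>1$, and so $a>0>a'$. For every $t$ we then have
$$z^*_t(z_t-z'_t)\ \ge\ (a-a')-(1-a)-(1+a')\ =\ 2(a-a')-2\ >\ 0.$$
Thus every $(3/2-\epsilon)$-approximation splits the points by the sign of $z^*$. The instance is stable, and its optimal partition reveals the assignment. ■

## 6 $(1+\alpha)$-Stability to Voronoi-Based Approximations in $\ell_\infty$

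We now let $F=X=\ell_\infty^D$ and allow any $\alpha\in(0,1]$. Cost separation in the sense of Ostrovsky et al. [ORSS06] does not give an approximation scheme in this space. Suppose there were one for instances whose $(k-1)$-median cost is at least $(1+\alpha)\mathsf{OPT}$. Running it for $k=1,\dots,4$ would approximate every 4-median instance within about $(1+\alpha)^3$, which is NP-hard for small $\alpha$ [CKL21].

Voronoi stability gives more, because a distance in $\ell_\infty$ is attained in a single coordinate. Call an axis-parallel box $Q_i$ *good* if it contains $c_i$, and every point of $Q_i$ that differs from $c_i$ in only one coordinate is safe for $i$. Other points of a good box may be poor centers.

Put $\gamma'=\alpha^2/1360$. The algorithm is as follows.

1. Guess $\tau$ and a 1-correct outline. For each easy $i$, let $Q_i=B(p_i,\rho_i)$.
2. For each hard $i$, write $(p,\rho)=(p_i,\rho_i)$ and do the following.
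   - (a) Let $U$ consist of all $x\in S$ with $d(x,Q_j)\ge\rho/2$ for every easy $j$, and $d(x,p_j)+\rho_j\ge\rho/2$ for every hard $j$.
   - (b) Let $\Omega$ consist of the pairs $(x,s)$ where $x\in U$, $s$ is a multiple of $\alpha\rho/4$, and $|s-d(x,p)|\le2\rho$. Put $h=\gamma'|\Omega|$.
   - (c) Guess $w$ from the list of Lemma 6, with parameter $\gamma'$. The tests are $\pm\mathbf 1_T$ for all sets $T=\{(x,s):\pm x_l-s\ge t\}$, where $l\in[D]$ and $t\in\mathbb R$.
   - (d) For each coordinate $l$, let $t_l$ be the largest $t$ for which $\{(x,s):x_l-s\ge t\}$ has $w$-weight greater than $h$, or $-\infty$ if there is none. The lower end of $Q_i$ in coordinate $l$ is $a_l=\max(t_l,p_l-\rho)$. Define the upper end in the same way after reflecting the coordinate.
3. Propose the partition that assigns each $y$ to the index $i$ minimizing $H_i(y)=\max_{z\in Q_i}d(y,z)$.

### 6.1 Proof of Correctness

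Assume that step 1 guesses correctly. The boxes of easy clusters are then good by Definition 4.

**Claim 17** *If all the boxes are good, step 3 proposes $\mathcal C^*$.*

**Proof:** Let $y\in C_i$ and $j\ne i$. We have $H_i(y)=|y_l-t|$ for some coordinate $l$ and some end $t$ of $Q_i$ in that coordinate. Let $z$ be $c_i$ with coordinate $l$ changed to $t$. Then $z$ is safe for $i$, and Fact 2 gives
$$H_i(y)\le d(y,z)<d(y,c_j)\le H_j(y).\qquad■$$

**Lemma 18** *For each hard $i$, we have $\rho|\Omega|\le170\,\mathsf{OPT}/\alpha$, and some choice of $w$ makes $Q_i$ good.*

**Proof:** Write $c=c_i$, and let $c_l$ denote its $l$-th coordinate. Each $x\in C_i$ has $\mathrm{cost}(x)>\rho/2$. For easy $j$, Fact 2 gives $d(x,Q_j)>\mathrm{cost}(x)$. For hard $j$, the triangle inequality gives $d(x,p_j)+\rho_j\ge\mathrm{cost}(x)$. So $C_i\subseteq U$.

Now let $x\in U\cap C_j$. If $j$ is easy, then $\mathrm{cost}(x)\ge d(x,Q_j)\ge\rho/2$. If $j$ is hard, then $\rho/2\le\mathrm{cost}(x)+2\rho_j\le5\,\mathrm{cost}(x)$. Hence $\rho|U|\le10\,\mathsf{OPT}$. Each point occurs in at most $17/\alpha$ pairs, which gives the bound on $|\Omega|$.

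For $x\in C_i$, let $s_x$ be $d(x,c)$ rounded up to a multiple of $\alpha\rho/4$. Put $A=\{(x,s_x):x\in C_i\}\subseteq\Omega$, and choose the $w$ that Lemma 6 provides for $A$. The weight of each test set $T$ is then within $h$ of $|A\cap T|$.

Fix $l$. Every $x\in C_i$ satisfies $x_l-s_x\le c_l$. If $t_l$ is finite, the set that defines it has weight greater than $h$, so it meets $A$, and $t_l\le c_l$. Thus $c_l-2\rho\le a_l\le c_l$. Also, the set $\{(x,s):x_l-s>a_l\}$ has weight at most $h$. So all but at most $2h$ points $x\in C_i$ satisfy $x_l-a_l\le s_x$.

Lower coordinate $l$ of $c$ to any value in $[a_l,c_l]$. The distance to each exceptional point grows by at most $2\rho$. The distance to every other $x\in C_i$ remains at most $s_x$. Since $n_i\rho\le2\,\mathsf{OPT}$, the total increase is at most
$$n_i\alpha\rho/4+4h\rho\ \le\ \Delta/2+680\gamma'\,\mathsf{OPT}/\alpha\ =\ \Delta.$$
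The upper end is symmetric. ■

**Theorem 19** *For every fixed $\alpha>0$, the optimal partition of a $(1+\alpha)$-stable $k$-median instance in $\ell_\infty^D$ can be found in polynomial time.*

**Proof:** Correctness follows from Claim 17 and Lemma 18. There are $O(1/\alpha)$ hard clusters, each with $O(nD/\alpha)$ distinct tests. So there are $(nD/\alpha)^{O(1/\alpha^5)}$ sequences of guesses. The centers of each proposed partition are found by linear programming. ■

## 7 Conclusions and Open Problems

The stability needed with Steiner points depends on the access we have to the space. The threshold is 2 from pairwise distances, $3/2$ from single-center optimization, and 1 from coordinates in $\ell_\infty$.

We have not determined the threshold for general norms with unrestricted centers. Corollary 11 and Appendix B place it between $1.02$ and $3/2$, under the complexity assumption of Theorem 16. We also leave open the case of stability exactly $3/2$, whether Theorem 16 holds assuming only $\mathsf{NP}\ne\mathsf{RP}$, and the corresponding threshold for $k$-means.

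## A Proof of Lemma 15

The polytope consists of consistent local distributions, in the style of Sherali and Adams, on the multilinear extension of an assignment [BFL91]. We decode by conditioning on the value at one random point, as in [STV01].

### A.1 The Construction

Pad $\varphi$ with variables forced to 0, so that it has $M=2^m$ variables, with $m\ge3$, and at most $2M$ clauses. Index the variables by $\{0,1\}^m$. Put $\theta=\delta^2/4$. Let $\mathbb F$ be the field whose size $q$ is the least power of 2 that is at least $12Mm/\theta^4$.

We use three kinds of *checks* on a function $f:\mathbb F^m\to\mathbb F$. Each reads at most three points.

1. For $b\in\{0,1\}^m$, the value $f(b)$ is 0 or 1.
2. For each clause, the values at its variables satisfy it.
3. For $u\in\mathbb F^m$ and $i\in[m]$, we have $f(u)=(1-u_i)f(u^{i\to0})+u_if(u^{i\to1})$. Here $u^{i\to b}$ is $u$ with coordinate $i$ set to $b$.

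The multilinear extension $f^*$ of the satisfying assignment passes all the checks.

For an affine subspace $V$ of dimension at most 3, let $\Sigma_V$ be the set of functions on $V$ that have total degree at most $m$ and pass every check contained in $V$. A *consistent family* $\mu$ gives a distribution $\mu_V$ on each $\Sigma_V$, such that $\mu_V$ restricts to $\mu_W$ whenever $W\subseteq V$. In particular, it gives a distribution $\mu_u$ on $\mathbb F$ for every point $u$.

The first $n=2q^{m+1}$ coordinates are indexed by triples $(u,\chi,s)$, where $u\in\mathbb F^m$, $\chi:\mathbb F\to\{\pm1\}$ is an additive character, and $s=\pm1$. Define
$$z(\mu)_{u,\chi,s}=s\sum_{v\in\mathbb F}\mu_u(v)\chi(v),\qquad z^*_{u,\chi,s}=s\,\chi(f^*(u)).$$
Let $\hat P$ consist of the vectors
$$\big(\lambda z(\mu)-(1-\lambda)z(\mu'),\ \lambda\mu,\ (1-\lambda)\mu'\big),$$
where $\lambda\in[0,1]$ and $\mu,\mu'$ are consistent families. This set is described by $2^{O(m^4)}$ variables and linear constraints. Its projection $P$ is the convex hull of the vectors $\pm z(\mu)$.

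The vector $z^*$ is balanced, and the family concentrated on $f^*$ shows that $z^*\in P$. The trivial character distinguishes $z^*$ from $-z^*$, and the other characters determine $f^*$. This proves (a).

### A.2 Proof of Correctness

Property (b) is preserved by negation and by convex combinations. So it suffices to prove it for $z(\mu)$.

Call a value $v$ *heavy* at a point $o$ if $\mu_o(v)>\theta$. Let $\lambda_o$ be the total mass of the heavy values at $o$, and let $\bar\lambda=\mathbb E_o\lambda_o$. We first show that
$$\mu_u(f^*(u))\ge\bar\lambda-2\theta\qquad\text{for every }u\in\mathbb F^m.\tag{2}$$

Fix $u$. Select all checks of the first two kinds. For each $i$ and each $b\in\{0,1\}^{i-1}$, also select the check of the third kind at $(b,u_i,\dots,u_m)$ in direction $i$. A function that passes the selected checks agrees with $f^*$ on $\{0,1\}^m$, by uniqueness. It then agrees with $f^*$ at $u$, by interpolation. Let $\mathcal T$ consist of the point sets of the selected checks, together with $\{u\}$. Then $|\mathcal T|\le4M$.

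For $T\in\mathcal T$ and $o\in\mathbb F^m$, let $V$ be the affine span of $T\cup\{o\}$, and put
$$\kappa_T(o)=\Pr[\,g\ne g'\text{ and }g(o)=g'(o)\,],$$
where $g,g'$ are independent samples from $\mu_V$.

A uniform $o$ lies in the span of $T$ with probability at most $1/q$. Otherwise, conditioned on $V$, it is uniform on a subset containing at least half of $V$. By the Schwartz–Zippel lemma, distinct members of $\Sigma_V$ agree on at most an $m/q$ fraction of $V$. Hence $\mathbb E_o\kappa_T(o)\le3m/q$.

By Markov's inequality and the choice of $q$, all but a $\theta$ fraction of the points $o$ have $\kappa_T(o)\le\theta^3$ for every $T\in\mathcal T$. Fix such an $o$ with $\lambda_o\ge\bar\lambda-\theta$.

Let $v$ be heavy at $o$. For $T\in\mathcal T$, let $g_T$ be the most likely function under $\mu_V$ among those with $g(o)=v$. Then
$$\theta^3\ \ge\ \kappa_T(o)\ \ge\ \mu_o(v)\big(\mu_o(v)-\mu_V(g_T)\big).$$
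Dividing by $\mu_o(v)^2>\theta^2$ shows that, conditioned on $g(o)=v$, we have $g=g_T$ with probability at least $1-\theta>1/2$.

For $x\in T$, the value $g_T(x)$ is therefore the majority value of $g(x)$ given $g(o)=v$. By consistency, the joint law of $(g(o),g(x))$ does not depend on $T$. So the restrictions $g_T|_T$ fit together into one function, which passes all the selected checks. Its value at $u$ is $f^*(u)$. Hence
$$\Pr[\,g(o)=v,\ g(u)=f^*(u)\,]\ge(1-\theta)\mu_o(v).$$
Summing over the heavy values gives $\mu_u(f^*(u))\ge(1-\theta)\lambda_o$, which proves (2).

Now let $a=\min_u\mu_u(f^*(u))$. Obtain $\nu_u$ from $\mu_u$ by removing mass $a$ from the value $f^*(u)$. Then $z(\mu)=az^*+\eta$, where $\eta_{u,\chi,s}=s\sum_v\nu_u(v)\chi(v)$. Since $\nu_u$ is nonnegative with total mass $1-a$, we have $\|\eta\|_\infty\le1-a$.

For every $v$ we have $a+\nu_u(v)\le\mu_u(\{v,f^*(u)\})\le\lambda_u+2\theta$. Parseval's identity and (2) now give
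$$\mathbb E\,\eta_t^2=\mathbb E_u\sum_v\nu_u(v)^2\le\mathbb E_u\max_v\nu_u(v)\le\bar\lambda+2\theta-a\le4\theta=\delta^2.$$
So $\mathbb E|\eta_t|\le\delta$. ■

## B Hardness for a Normed Space

Theorem 19 does not extend to all norms.

**Theorem 20** *Unless $\mathsf{NP}\subseteq\mathsf{RTIME}(2^{\mathrm{polylog}\,n})$, no polynomial time algorithm finds the optimal partition of $1.02$-stable 2-median instances with unrestricted centers, when the norm is given by a linear program.*

**Proof:** Apply Lemma 15 to a uniquely satisfiable formula, with $\delta=10^{-4}$ and $n$ large. Give $\mathbb R^n$ the norm with unit ball $B_\infty\cap(P+2B_1)$, where $B_p$ is the unit ball of $\ell_p^n$. The data points are again $2e_1,\dots,2e_n$, and the centers $\pm z^*$ cost $n$. As in Theorem 16, it suffices to show that any two centers of cost at most $1.02n$ split the points by the sign of $z^*$.

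Put $R=1.06$. Let $c$ be either center, and let $A=\{t:\|c-2e_t\|\le R\}$. For each $t\in A$ we have $c_t\ge0.94$, and Lemma 15 gives a decomposition
$$c-2e_t=az^*+\eta+h,$$
where $az^*+\eta\in RP$, $\|\eta\|_\infty\le R-|a|$, $\mathbb E|\eta_u|\le R\delta$ and $\|h\|_1\le2R$. It follows that $\mathbb E|c_u-az^*_u|\le2\delta$. Since $az^*_u\le0$ on at least half of the coordinates, $|A|\le(1/2+3\delta)n$.

Data points are at distance at least 2 from each other, so at most two of them pay less than 1. Hence at most $n/3+34$ of them pay more than $R$. Applying the upper bound on $|A|$ to the other center, we get $|A|\ge n/10$.

Let $\bar a=\mathbb E\,c_uz^*_u$. Each decomposition above has $|a-\bar a|\le2\delta$, so $\mathbb E|c_u-\bar az^*_u|\le4\delta$. Choose $t\in A$ with $|c_t-\bar az^*_t|\le40\delta$, and use its decomposition. Then $|c_t-az^*_t|\le0.005$, which gives in turn
$$0.935\le|a|\le1.06,\qquad\|\eta\|_\infty\le0.125,\qquad|h_t+2|\le0.13,\qquad\|h+2e_t\|_1\le0.38.$$
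With $s=\mathrm{sign}(a)$, we conclude that $\|c-sz^*\|_\infty\le0.57$ and $c\in RP+0.38B_1$.

So $\|c-2e_u\|\le1.57$ when $sz^*_u=1$, and $\|c-2e_u\|\ge2.43$ when $sz^*_u=-1$. If both centers had the same sign $s$, the cost would exceed $1.2n$. Their signs therefore differ, and they split the points by the sign of $z^*$. ■
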